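\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}

\title{\bfseries The Exact Threshold for Strong Balance\\ under Covariate-Adaptive Enrollment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-arm trial can be aligned with an external control during recruitment, by accepting a candidate with probability $b$ when this reduces the covariate imbalance and with probability $a<b$ when it increases it. Xin et al.\ (2026) gave a sufficient condition for this rule to keep the cumulative imbalance bounded in probability, for independent candidates whose covariates have either a regular density or finite rational support. We find the necessary and sufficient condition. For every stationary ergodic candidate stream with a finite mean, the imbalance is bounded in probability if and only if $b/a$ exceeds an explicit, scale-free number $\rho_*$. Otherwise no rule with acceptance probabilities in $[a,b]$ succeeds, even with knowledge of future candidates. For independent candidates the finite mean is also necessary, and we identify the exact constant in the almost sure logarithmic rate and show that no strongly balancing sequential rule improves it. With finite variance, the imbalance after $N$ candidates has order $\sqrt N$ at the threshold. Below the threshold it grows linearly, and it exceeds the hindsight optimum by $O(\log N)$ in expectation. Adding a tolerance to the rule preserves strong balance and brings the enrollment fraction arbitrarily close to the largest possible.
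\end{abstract}

\section{Introduction}

When a single-arm trial (SAT) is compared with an external control (EC), differences in baseline covariates can be mistaken for a treatment effect. Matching-adjusted indirect comparison \citep{signorovitch} removes the measured differences by weighting, at a cost in effective sample size. \citet{xin} proposed covariate-adaptive enrollment (CAE), which acts earlier. It uses a biased coin in the spirit of \citet{efron} to steer the enrolling cohort toward the published EC summaries.

The main guarantee for CAE is Theorem 5.1 of \citet{xin}. It states that the cumulative imbalance $D_N$ after $N$ screened candidates is $O_p(1)$, a property called strong balance, and that $\|D_N\|=O(\log N)$ almost surely if the covariates are bounded. The candidates are assumed independent. Their covariates must either have a finite second moment and a square-integrable density that is positive near the target, or take finitely many rational values. This excludes, for example, age together with sex. The coin must also satisfy a drift condition, which depends on the units of measurement. When that condition fails, an investigator cannot tell whether balance is lost, whether another rule would do better, or what cohort will be enrolled.

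Related guarantees are known for covariate-adaptive randomization. \citet{huhu} and \citet{ma} obtained bounded imbalance by Markov chain methods. \citet{fangma} removed the density and lattice conditions. Their general theorem assumes negative feedback and sub-exponential covariates, and for a minimization rule they state boundedness under a second moment. \citet{tuhu} allow estimated allocation targets when the features are sub-Gaussian. All of these are sufficient conditions for independent arrivals. Enrollment raises a further question, because the candidate population pushes the cohort away from the target and the coin may be too weak to compensate.

We answer this question, with three groups of results. First, CAE has strong balance exactly when the ratio of its two acceptance probabilities exceeds a threshold $\rho_*$, and no competing rule has a lower threshold. This holds for any stationary ergodic stream with a finite mean. For independent candidates we show that the finite mean is necessary, so the characterization covers all covariate distributions. Second, we determine the size of the imbalance on both sides of the threshold and at the threshold itself. In particular, the $O(\log N)$ bound becomes an equality with an explicit and optimal constant. Third, we address the trade-off between alignment and enrollment speed, which \citet{xin} raise as a direction for further work.

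Several of our tools come from other fields. The principle that greedy reduction of a squared norm succeeds whenever the target is attainable on average goes back to \citet{blackwell} and \citet{tassiulas}. \citet{armony} and \citet{neely} apply it to queues with dependent input. Our proof of boundedness compares a moving average of the imbalance with the single-server queue of \citet{loynes}. The exponential bound follows the method of \citet{hajek}, and the logarithmic constant has a one-dimensional ancestor in \citet{iglehart}. \citet{venkat} showed that drift-minimizing schedulers have optimal tail exponents. The tolerance rule is an instance of the drift-plus-penalty method \citep{neely}.

Section~\ref{sec:example} recalls the motivating design, and Section~\ref{sec:rules} defines the rules to be compared. Section~\ref{sec:theory} states the results, Section~\ref{sec:evaluation} applies them, and Section~\ref{sec:discussion} concludes. All proofs are in the appendix.

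\section{A Motivating Design in High-Risk Neuroblastoma}\label{sec:example}

\citet{xin} evaluate a hypothetical trial whose external control is the published eflornithine (DFMO) cohort. The covariate is a stratum with target proportions $p^*=(100/139,\,39/139)$, while candidates come from the two strata with equal probability. After a short run-in, the acceptance probability is $1$ for a candidate who reduces the imbalance and $0.5$ for one who increases it. Their balance theorem does not cover this coin, and they note that some covariate shift may remain. The results below show which coins remove the shift and how much this coin leaves.

\section{Covariate-Adaptive Enrollment and Competing Rules}\label{sec:rules}

\subsection{The Enrollment Rule}

Candidate $n$ has feature vector $x_n\in\mathbb R^k$, and $\mu_{EC}$ is the external target. Put $u_n=x_n-\mu_{EC}$, and write $x$ and $u$ for $x_1$ and $u_1$. We exclude the trivial case $u=0$ almost surely. With enrollment indicators $Z_n\in\{0,1\}$, let
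\[
 m_N=\sum_{n=1}^N Z_n,\qquad
 D_N=\sum_{n=1}^N Z_nu_n=m_N\bigl(\bar x^{(N)}_{SAT}-\mu_{EC}\bigr),
\]
where $\bar x^{(N)}_{SAT}$ is the mean of the enrolled features. Enrolling candidate $n$ would change $\|D_{n-1}\|^2$ by $\delta_n=2D_{n-1}^\top u_n+\|u_n\|^2$.

Fix $0<a<b\le1$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ uniform variables on $(0,1)$, independent of the candidates. CAE sets
\begin{equation}\label{eq:rule}
 Z_n=1\{\xi_n\le\phi_n\},\qquad
 \phi_n=\begin{cases} b,&\delta_n<0,\\ (a+b)/2,&\delta_n=0,\\ a,&\delta_n>0.\end{cases}
\end{equation}
In the notation of \citet{xin}, $p_{\mathrm{avg}}=(a+b)/2$ and $\Delta p=b-a$.

\subsection{Competing Rules}

A \emph{selection} is any sequence of $\{0,1\}$-valued random variables with
\begin{equation}\label{eq:selection}
 1\{\xi_n\le a\}\le Z_n\le 1\{\xi_n\le b\}.
\end{equation}
Every rule with acceptance probabilities $\phi_n\in[a,b]$ gives a selection. A selection may also use the candidate distribution, future candidates and future coins. For i.i.d.\ candidates, we call a selection \emph{sequential} if $(u_n,\xi_n,Z_n)$ is adapted to a filtration $(\mathcal F_n)$ such that $(u_n,\xi_n)$ is independent of $\mathcal F_{n-1}$.

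By \eqref{eq:selection}, $\liminf m_N/N\ge a$ almost surely. Strong balance, $D_N=O_p(1)$, is therefore equivalent to $\bar x^{(N)}_{SAT}-\mu_{EC}=O_p(N^{-1})$.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{The Threshold for Strong Balance}

\begin{assumption}[Candidate Stream]\label{ass:stream}
The sequence $(x_n)$ is stationary and ergodic, and $\E\|x\|<\infty$.
\end{assumption}

The features may be discrete, continuous, mixed or singular, and no mixing rate is required. Let $H$ be the linear span of the support of $u$, and let $\Sph$ be the unit sphere of $H$. Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Define
\begin{equation}\label{eq:rho}
 \rho_*=\max_{v\in\Sph}\frac{\E(v^\top u)_+}{\E(v^\top u)_-}\in[1,\infty],
\end{equation}
and
\begin{equation}\label{eq:lambda}
 g(v)=a\,\E(v^\top u)_+-b\,\E(v^\top u)_-,\qquad
 \lambda=\max_{v\in\Sph}g(v).
\end{equation}
The two expectations in \eqref{eq:rho} are continuous in $v$ and never vanish together on $\Sph$, so the maxima are attained. It follows that $\lambda$ has the same sign as $\rho_*-b/a$. We write $v_*$ for a maximizer in \eqref{eq:lambda}.

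By the supporting hyperplane theorem, $\rho_*$ is finite exactly when $\mu_{EC}$ is in the relative interior of the convex hull of the support of $x$. The number $\rho_*$ is the best gain--loss ratio of \citet{bernardo}, and $1/(1+\rho_*)$ is the expectile depth of $\mu_{EC}$ in the candidate population \citep{cascos}.

\begin{theorem}[Exact Condition for Strong Balance]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:stream}, the following are equivalent:
\begin{enumerate}
\item[(a)] $b/a>\rho_*$;
\item[(b)] CAE satisfies $D_N=O_p(1)$;
\item[(c)] some selection satisfies $D_N=O_p(1)$.
\end{enumerate}
\item[(ii)] If the candidates are i.i.d.\ and $\E\|x\|=\infty$, no sequential selection satisfies $D_N=O_p(1)$.
\end{enumerate}
Thus, for i.i.d.\ candidates with an arbitrary distribution, CAE has strong balance if and only if $\E\|x\|<\infty$ and $b/a>\rho_*$.
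\end{theorem}

\begin{remark}\label{rem:compare}
The drift condition of \citet{xin} is $\Delta p>2p_{\mathrm{avg}}\|\E u\|/c_*$, where $c_*=\inf_{\|v\|=1}\E|v^\top u|$. It implies $\lambda<0$, because
\[
 g(v)=p_{\mathrm{avg}}\,v^\top\E u-\frac{\Delta p}{2}\,\E|v^\top u|.
\]
The converse fails. Unlike their condition, $\rho_*$ is unchanged by invertible linear transformations of the features. For Gaussian features at Mahalanobis distance $t$ from the target,
\[
 \rho_*=\frac{\varphi(t)+t\Phi(t)}{\varphi(t)-t\Phi(-t)},
\]
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Suppose that $u$ has mean $(t,0)$ and covariance $\mathrm{diag}(1,t^2)$, with $t>0$. Then $c_*<\|\E u\|$, so no coin meets their condition. Yet $\rho_*\to1$ as $t\to0$, so any given coin has strong balance once $t$ is small.
\end{remark}

\subsection{The Exact Logarithmic Rate}

For $v\in H$, define
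\begin{equation}\label{eq:Y}
 Y_n(v)=(v^\top u_n)_+1\{\xi_n\le a\}-(v^\top u_n)_-1\{\xi_n\le b\}.
\end{equation}
This is the smallest contribution to $v^\top D_n$ that \eqref{eq:selection} allows candidate $n$ to make, and its mean is $g(v)$. Put
\[
 \theta_*=\sup\bigl\{\theta\ge0:\ \E e^{\theta Y_1(v)}\le1\text{ for all }v\in\Sph\bigr\}.
\]
Since $Y_1(v)$ is positive with positive probability for some $v$, we have $\theta_*<\infty$. We use the convention $1/0=\infty$.

\begin{theorem}[Exact Almost Sure Rate]\label{thm:log}
Let the candidates be i.i.d.
\begin{enumerate}
\item[(i)] If $\E\|x\|<\infty$ and $b/a>\rho_*$, then CAE satisfies
\[
 \limsup_{N\to\infty}\frac{\|D_N\|}{\log N}=\frac1{\theta_*}\quad\text{a.s.},
 \qquad
 \lim_{t\to\infty}\frac1t\log\sup_N\Prob(\|D_N\|>t)=-\theta_*.
\]
\item[(ii)] Every sequential selection with $D_N=O_p(1)$ has $\limsup\|D_N\|/\log N\ge1/\theta_*$ a.s. Every selection has $\liminf_{t\to\infty}t^{-1}\log\sup_N\Prob(\|D_N\|>t)\ge-\theta_*$.
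\item[(iii)] CAE satisfies $\|D_N\|=O(\log N)$ a.s.\ if and only if $\E e^{s\|x\|}<\infty$ for some $s>0$ and $b/a>\rho_*$.
\end{enumerate}
\end{theorem}

For example, if $u$ takes the values $\pm1$ and $b/a>\rho_*$, then $\theta_*=\log\{b/(a\rho_*)\}$. Theorems~\ref{thm:main} and~\ref{thm:log} together contain both parts of Theorem 5.1 of \citet{xin}.

\subsection{Imbalance at and below the Threshold}

Let $\mathrm{OPT}_N$ be the minimum of $\|\sum_{n\le N}Z_nu_n\|$ over all $Z_1,\dots,Z_N$ that satisfy \eqref{eq:selection}. It is the smallest cumulative imbalance attainable in hindsight.

\begin{theorem}[Coins That Are Too Weak]\label{thm:weak}
Let Assumption~\ref{ass:stream} hold and let $b/a\le\rho_*$.
\begin{enumerate}
\item[(i)] CAE satisfies $D_N/N\to\lambda v_*$ a.s., and every selection satisfies $\liminf\|D_N\|/N\ge\lambda$ a.s.
\end{enumerate}
Suppose further that the candidates are i.i.d.\ with $\E\|x\|^2<\infty$. Then $\sigma^2=\mathrm{Var}\{Y_1(v_*)\}$ is positive, and the following hold.
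\begin{enumerate}
\item[(ii)] If $b/a=\rho_*$, then CAE satisfies $\E\|D_N\|^2\le N\E\|u\|^2$, and every selection satisfies
\[
 \liminf_{N\to\infty}\Prob\bigl(\|D_N\|>t\sigma\sqrt N\bigr)\ge1-\Phi(t),\qquad t>0.
\]
\item[(iii)] If $b/a<\rho_*$, then CAE satisfies
\[
 \E\bigl(\|D_N\|-\mathrm{OPT}_N\bigr)=O(\log N),\qquad
 \frac{\|D_N\|-\lambda N}{\sqrt N}\xrightarrow{d}\mathcal N(0,\sigma^2).
\]
\end{enumerate}
\end{theorem}

For i.i.d.\ candidates with finite variance, the error in the enrolled mean thus has order $N^{-1}$ above the threshold, $N^{-1/2}$ at the threshold, and $1$ below it.

\subsection{Strong Balance and Enrollment Speed}

For a tolerance $T\ge0$, let CAE$(T)$ be the rule \eqref{eq:rule} with $\delta_n$ replaced by $\delta_n-T$. In this subsection we also allow $a=0$, with $b/0=\infty$. Define
\[
 F(\eta)=b\,\E(1-\eta^\top u)_+-a\,\E(1-\eta^\top u)_-,\qquad
 \zeta=\inf_{\eta\in H}F(\eta).
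\]
This is the dual of the problem of maximizing $\E\phi(u)$ subject to $a\le\phi\le b$ and $\E\{\phi(u)u\}=0$. For $(a,b)=(0,1)$, that problem defines the zonoid depth of the target \citep{koshevoy}.

\begin{theorem}[Largest Enrollment Fraction]\label{thm:speed}
Let Assumption~\ref{ass:stream} hold, with $0\le a<b\le1$ and $b/a>\rho_*$. Then $F$ has a minimizer $\eta_*$ in $H$, and $\zeta>0$.
\begin{enumerate}
\item[(i)] CAE$(T)$ satisfies $D_N=O_p(1)$ for every $T\ge0$.
\item[(ii)] If the candidates are i.i.d.\ with $\E\|x\|^2<\infty$ and $T>\E\|u\|^2/\zeta$, then CAE$(T)$ satisfies $\bar x^{(N)}_{SAT}-\mu_{EC}=O_p(N^{-1})$ and
\[
 \frac{\E m_N}{N}\ge\zeta-\frac{\E\|u\|^2}{T}\qquad\text{for all }N\ge1.
\]
\item[(iii)] Every selection with $D_N=o_p(N)$ has $\limsup\E m_N/N\le\zeta$. The inequality is strict if the candidates are i.i.d., $\Prob(\eta_*^\top u=1)=0$ and $D_N=O_p(1)$.
\end{enumerate}
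\end{theorem}

For i.i.d.\ candidates with finite variance, $\zeta$ is therefore the supremum of the enrollment fractions compatible with strong balance. When the features have a density, the supremum is not attained. CAE$(T)$ approaches it without using the candidate distribution.

\begin{remark}\label{rem:floor}
With $a=0$, part (i) needs only $\rho_*<\infty$, so no drift condition remains. The same holds with strictly positive acceptance probabilities if $a$ is replaced by $\alpha(\|D_{n-1}\|)$, where $0<\alpha(r)<b$ and $\alpha(r)\to0$ as $r\to\infty$ (Appendix~\ref{app:speed}).
\end{remark}

\subsection{Limiting Stratum Proportions for the Log-Rank Test}

Theorem 5.2 of \citet{xin}, on the weighted one-sample log-rank test, assumes that the enrolled stratum proportions converge to positive constants $q_j$. Their Remark 5.2 shows that the conventional variance is conservative when $q=p^*$. The next result verifies the first premise for CAE on the strata and characterizes the second.

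\begin{corollary}\label{cor:strata}
Let Assumption~\ref{ass:stream} hold, with $0<a<b\le1$. Suppose that $x$ takes $J\ge2$ affinely independent values $t_j$, such as stratum indicators, with probabilities $\pi_j>0$. Let $\mu_{EC}=\sum_jp_j^*t_j$ for positive target proportions $p_j^*$. Then
\[
 \rho_*=\frac{\max_j\pi_j/p_j^*}{\min_j\pi_j/p_j^*}.
\]
Under CAE, the enrolled proportions converge almost surely to constants $q_j>0$, and $q=p^*$ if and only if $b/a\ge\rho_*$.
\end{corollary}

Because the convergence is almost sure, it also holds when recruitment stops at an enrolled sample size $m\to\infty$.

\section{Evaluation of Specific Designs}\label{sec:evaluation}

In the neuroblastoma design, Corollary~\ref{cor:strata} gives $\rho_*=100/39\approx2.56$, whereas $b/a=2$. The design is below the threshold. Eventually it accepts every candidate from Stratum 1 and half of those from Stratum 2, so $q=(2/3,\,1/3)$. The finite run-in does not change this limit. The calibrated test of \citet{xin} allows $q\ne p^*$, so this does not affect its validity, but the calibration step cannot be omitted. With $b=1$, strong balance holds exactly when $a<0.39$, and then $\zeta=0.695$.

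Their Both Shift survival scenario has two independent Bernoulli$(0.5)$ factors, targets $(0.660,\,0.305)$ and $b/a=3$. Taking $v$ proportional to $(-1,1)$ in \eqref{eq:rho} gives $\rho_*\ge0.51625/0.16125>3.2$. This design is also below the threshold.

The tolerance can matter even without covariate shift. Let the $u_n$ be independent and equal to $\pm1$ with equal probability. Under CAE, $|D_n|$ is a birth--death chain with stationary mass $(b-a)/(a+b)$ at zero, and the enrollment fraction tends to $2ab/(a+b)$. Here $\zeta=b$. For $(a,b)=(0.5,1)$, CAE enrolls two thirds of the candidates in the long run, while CAE$(10)$ enrolls at least $90\%$ in expectation. Both have strong balance.

\section{Discussion}\label{sec:discussion}

Whether enrollment can align a cohort with an external target depends on the coin only through $b/a$, and on the candidate stream only through $\rho_*$. The rule of \citet{xin} needs no knowledge of that stream, and it has strong balance whenever any rule with the same limits on acceptance probabilities does. For planning, $\rho_*$ can be computed from the anticipated candidate distribution.

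The guarantees are mainly asymptotic, with a fixed number of features. A coin just above the threshold, or a large tolerance, can leave appreciable imbalance in a small trial. The optimality in Theorem~\ref{thm:weak} concerns the cumulative imbalance, and a rule that enrolls more patients could have a smaller error in the mean. We have not determined the logarithmic constant for dependent streams. Finally, the results concern only the features used by the rule and give no protection against unmeasured confounding.

\appendix
\section{Supporting Proofs}

\subsection{Basic Inequalities}

Write $R_n=\|D_n\|$, $S_N(v)=\sum_{n\le N}Y_n(v)$, and $\hat d=d/\|d\|$ for $d\ne0$. All $D_n$ lie in $H$ almost surely. Let
\[
 \psi(t,\xi)=t_+1\{\xi\le a\}-t_-1\{\xi\le b\},
\]
so that $Y_n(v)=\psi(v^\top u_n,\xi_n)$. As a function of $t$, $\psi$ is nondecreasing, $1$-Lipschitz and positively homogeneous. Every selection has $Z_nt\ge\psi(t,\xi_n)$ for all $t$. Hence
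\begin{equation}\label{eq:lower}
 v^\top(D_n-D_{n-1})\ge Y_n(v),\qquad R_N\ge v^\top D_N\ge S_N(v),\qquad v\in\Sph.
\end{equation}
The rule CAE$(T)$ makes $Z_n(\delta_n-T)$ as small as \eqref{eq:selection} allows. For this rule,
\begin{equation}\label{eq:square}
 R_n^2-R_{n-1}^2-TZ_n=\psi(\delta_n-T,\xi_n)
 \le\psi(2D_{n-1}^\top u_n-T,\xi_n)+\|u_n\|^2 .
\end{equation}
Since $2R_{n-1}(R_n-R_{n-1})\le R_n^2-R_{n-1}^2$, it follows that for $R_{n-1}>0$,
\begin{equation}\label{eq:radial}
 R_n-R_{n-1}\le Y_n(\hat D_{n-1})+\frac{\|u_n\|^2+T}{2R_{n-1}}.
\end{equation}

Under Assumption~\ref{ass:stream}, the sequence $(u_n,\xi_n)$ is stationary and ergodic, because it pairs an ergodic sequence with an independent i.i.d.\ one. Also, $R_N/N\le N^{-1}\sum_{n\le N}\|u_n\|$ is uniformly integrable. For every selection, therefore,
\begin{equation}\label{eq:ui}
 D_N=o_p(N)\quad\Longrightarrow\quad\E R_N=o(N).
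\end{equation}

We use the Kolmogorov--Rogozin inequality \citep[Chapter 2]{petrov}. Let $Q(X,r)=\sup_y\Prob(y\le X\le y+r)$. There is an absolute constant $C$ such that, for independent real variables $X_i$ and $0<\epsilon\le r$,
\begin{equation}\label{eq:kr}
 Q\Bigl(\sum_{i\le\ell}X_i,\ r\Bigr)\le\frac{Cr}{\epsilon}\Bigl[\sum_{i\le\ell}\{1-Q(X_i,\epsilon)\}\Bigr]^{-1/2}.
\end{equation}

\subsection{A Pathwise Stability Lemma}

With dependent candidates, the conditional drift of $R_n$ need not be negative. We use instead the fact that a large imbalance barely changes direction over a fixed number of steps.

\begin{lemma}\label{lem:path}
Let Assumption~\ref{ass:stream} hold, with $0\le a<b\le1$, and let $Z_n\in\{0,1\}$ be random variables. Suppose that there are constants $T,r_0\ge0$ and an almost surely finite index $n_0$ such that \eqref{eq:radial} holds whenever $n>n_0$ and $R_{n-1}>r_0$. Then $\limsup R_N/N\le\lambda_+$ almost surely. If $\lambda<0$, then $R_N=O_p(1)$.
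\end{lemma}

\begin{proof}
Fix $\epsilon>0$. For an integer $\ell\ge1$, define
\[
 B_n=\sum_{i=1}^\ell\|u_{n+i}\|,\qquad
 A_n=\max_{v\in\Sph}\sum_{i=1}^\ell Y_{n+i}(v),\qquad
 \bar R_n=\frac1\ell\sum_{i=0}^{\ell-1}R_{n+i}.
\]
Then $|A_n|\le B_n$, $|\bar R_n-R_n|\le B_n$, and
\begin{equation}\label{eq:window}
 \bar R_{n+1}-\bar R_n=(R_{n+\ell}-R_n)/\ell\le B_n/\ell.
\end{equation}

We first choose the constants. For each $v$, the ergodic theorem gives $S_\ell(v)/\ell\to g(v)$ in $L^1$. Moreover, $|Y_n(v)-Y_n(w)|\le\|v-w\|\,\|u_n\|$. Using a finite net of $\Sph$, we can therefore fix $\ell$ with $\E A_0/\ell\le\lambda+\epsilon$. Next fix $M>0$ with $2\E(B_01\{B_0>M\})\le\epsilon\ell$, and put
\[
 G_n=\frac{A_n1\{B_n\le M\}+B_n1\{B_n>M\}}{\ell}+\epsilon .
\]
The sequence $(G_n)$ does not depend on the decisions. It is stationary, ergodic and integrable, with $\E G_0\le\lambda+3\epsilon$. Finally, fix $L>2M+r_0$ with $(3M^2+T)/(L-2M)\le\epsilon$.

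We claim that, for $n\ge n_0$,
\begin{equation}\label{eq:lindley}
 \bar R_{n+1}\le\max\{L+M,\ \bar R_n+G_n\}.
\end{equation}
If $B_n>M$, or if $B_n\le M$ and $\bar R_n\le L$, this follows from \eqref{eq:window}. In the remaining case, $B_n\le M$ and $R_n>L-M$. For $0\le i<\ell$ we then have
\[
 R_{n+i}>L-2M,\qquad \|\hat D_{n+i}-\hat D_n\|\le\frac{2M}{L-M}.
\]
By \eqref{eq:radial},
\[
 R_{n+i+1}-R_{n+i}\le Y_{n+i+1}(\hat D_n)+\frac{2M^2}{L-M}+\frac{M^2+T}{2(L-2M)}
 \le Y_{n+i+1}(\hat D_n)+\epsilon .
\]
Summing over $i$ gives $R_{n+\ell}-R_n\le A_n+\epsilon\ell=\ell G_n$, which proves \eqref{eq:lindley}.

Iterating \eqref{eq:lindley} shows that, for all $N$,
\[
 R_N\le C_0+B_N+W_N,\qquad W_N=\max_{0\le j\le N}\sum_{j\le n<N}G_n ,
\]
where $C_0=L+M+\bar R_{n_0}+\max_{n\le n_0}R_n$ is almost surely finite. By the ergodic theorem, $B_N/N\to0$ and $W_N/N\to(\E G_0)_+$ almost surely. Since $\epsilon$ is arbitrary, the first assertion follows.

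If $\lambda<0$, take $\epsilon<|\lambda|/3$ and extend $(G_n)$ to a two-sided stationary sequence. Every $W_N$ is stochastically dominated by $\sup_{j\ge0}\sum_{-j\le n<0}G_n$. This supremum is almost surely finite, because the backward averages converge to $\E G_0<0$. The law of $B_N$ does not depend on $N$, so $R_N=O_p(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For part (i), condition (a) means $\lambda<0$. It implies (b) by \eqref{eq:radial} and Lemma~\ref{lem:path}. Clearly (b) implies (c).

Suppose that (c) holds and (a) fails, so that $g(v_*)\ge0$. Put
\[
 e_n=v_*^\top(D_n-D_{n-1})-Y_n(v_*),
\]
which is nonnegative by \eqref{eq:lower}. By \eqref{eq:ui},
\[
 \sum_{n\le N}\E e_n=\E(v_*^\top D_N)-Ng(v_*)\le\E R_N=o(N).
\]
Hence, for each $\ell$, there is an index $n$ with $\sum_{i=1}^\ell\E e_{n+i}\le1$. By stationarity, $S_\ell(v_*)$ has the law of
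\[
 S_{n+\ell}(v_*)-S_n(v_*)=v_*^\top(D_{n+\ell}-D_n)-\sum_{i=1}^\ell e_{n+i}.
\]
Markov's inequality gives
\[
 \sup_\ell\Prob\{|S_\ell(v_*)|>3L\}\le2\sup_n\Prob(R_n>L)+1/L,
\]
so $S_\ell(v_*)=O_p(1)$.

On the other hand, $g(v_*)\ge0$ and $v_*^\top u$ is not almost surely zero. Thus $\Prob(v_*^\top u>\epsilon)>0$ for some $\epsilon>0$, and by ergodicity $v_*^\top u_i>\epsilon$ for infinitely many $i$ almost surely. Given all candidates, the variables $Y_i(v_*)$ are independent. For each such $i$, $Y_i(v_*)$ equals $v_*^\top u_i$ with conditional probability $a\in(0,1)$ and equals $0$ otherwise. Applying \eqref{eq:kr} conditionally, and then bounded convergence, gives $\Prob\{|S_\ell(v_*)|\le L\}\to0$ for every $L$. This contradiction proves (a).

For part (ii), suppose that a sequential selection has $D_N=O_p(1)$. Choose $L$ with $\sup_n\Prob(R_n>L)\le a/4$. For $M>0$, let $w(d)=\min(\|d\|,M)$. This function is even and subadditive, so
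\[
 w(D_n)-w(D_{n-1})\ge-w(u_n)
\]
always holds. On the event $\{R_{n-1}\le L\}$, we also have
\[
 w(D_n)-w(D_{n-1})\ge Z_nw(u_n)-2L\ge1\{\xi_n\le a\}w(u_n)-2L.
\]
Since $(u_n,\xi_n)$ is independent of $D_{n-1}$,
\[
 \E w(D_n)-\E w(D_{n-1})\ge\{a(1-a/4)-a/4\}\E w(u)-2L\ge\frac a2\,\E w(u)-2L .
\]
The function $w$ is bounded, so the right side cannot be positive. Letting $M\to\infty$ gives $\E\|u\|\le4L/a<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

\begin{proof}
We begin with the upper bounds in part (i). They are trivial if $\theta_*=0$. Otherwise, let $0<\theta<\theta_*$ and choose $\theta'>\theta$ with $\E e^{\theta'Y_1(v)}\le1$ for all $v\in\Sph$. Since $a>0$, we have $\E e^{\theta'v^\top u}<\infty$ for each $v\in\Sph$. A sufficiently fine finite net $\mathcal V\subset\Sph$ satisfies $\theta\|u\|\le\theta'\max_{v\in\mathcal V}v^\top u$. Hence $\E e^{\theta\|u\|}<\infty$.

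Jensen's inequality gives
\[
 \E e^{\theta Y_1(v)}\le\{\E e^{\theta'Y_1(v)}\}^{\theta/\theta'}\le1.
\]
Equality throughout would force $Y_1(v)=0$ almost surely, which is false for $v\in\Sph$. So $\E e^{\theta Y_1(v)}<1$ on $\Sph$.

The quantity $\|D_{n-1}+u_n\|-R_{n-1}$ has the same sign as $\delta_n$. Under CAE, therefore,
\[
 \E\{e^{\theta(R_n-R_{n-1})}\mid D_{n-1}=d\}=h(d),\qquad
 h(d)=\E\exp\{\theta\psi(\|d+u\|-\|d\|,\xi_1)\}.
\]
If $\|d\|\to\infty$ and $\hat d\to v$, then $h(d)\to\E e^{\theta Y_1(v)}$ by dominated convergence. By compactness of $\Sph$, there are $L<\infty$ and $c<1$ such that $h(d)\le c$ for all $d\in H$ with $\|d\|>L$. Thus
\[
 \E e^{\theta R_n}\le c\,\E e^{\theta R_{n-1}}+e^{\theta L}\E e^{\theta\|u\|},
\]
and $\sup_n\E e^{\theta R_n}<\infty$. It follows that $\sup_N\Prob(R_N>t)=O(e^{-\theta t})$. The Borel--Cantelli lemma gives $\limsup R_N/\log N\le1/\theta$ almost surely. Now let $\theta\uparrow\theta_*$.

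We next prove part (ii). By Theorem~\ref{thm:main}, this also supplies the lower bounds in part (i). Fix $\theta>\theta_*$. There is $v\in\Sph$ for which $\Lambda(s)=\log\E e^{sY_1(v)}$ satisfies $\Lambda(\theta)\in(0,\infty]$. Let $I(z)=\sup_s\{sz-\Lambda(s)\}\ge0$. The function $\Lambda$ is proper, convex and lower semicontinuous, so $\Lambda(\theta)=\sup_z\{\theta z-I(z)\}$. We can therefore choose $0<y<z$ and $\kappa\in(0,1)$ with $I(z)<\kappa\theta y$.

Cram\'er's theorem on the real line needs no moment assumption \citep[Theorem 2.2.3]{dz}. Its lower bound for the open set $(y,\infty)$ gives $\liminf\ell^{-1}\log\Prob\{S_\ell(v)>\ell y\}\ge-I(z)$. Hence, for all large $\ell$,
\begin{equation}\label{eq:cramer}
 \Prob\{S_\ell(v)>\ell y\}\ge e^{-\kappa\theta y\ell}.
\end{equation}
Take $\ell=\lceil t/y\rceil$, use \eqref{eq:lower}, and let $\theta\downarrow\theta_*$. This proves the tail bound for every selection.

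Now let the selection be sequential with $D_N=O_p(1)$. Put $\ell=\lfloor(\log N)/(\theta y)\rfloor$, and form $K=\lfloor N/\ell\rfloor$ consecutive blocks of $\ell$ candidates. Call a block \emph{ready} if the imbalance just before it has norm at most $\sqrt{\log N}$. Call it \emph{large} if the sum of the $Y_n(v)$ over it exceeds $\ell y$.

By Markov's inequality, the probability that fewer than $K/2$ blocks are ready is at most $2\sup_n\Prob(R_n>\sqrt{\log N})$, which tends to zero. By \eqref{eq:cramer}, for large $N$ each block is large with conditional probability at least $N^{-\kappa}$ given the past. Successive conditioning gives
\[
 \E\prod_{\text{ready blocks}}\frac{1\{\text{the block is not large}\}}{1-N^{-\kappa}}\le1 .
\]
So the probability that at least $K/2$ blocks are ready and none of them is large is at most $(1-N^{-\kappa})^{K/2}$, which also tends to zero.

Thus, with probability tending to one, some block is both ready and large. On that event, \eqref{eq:lower} gives
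\[
 \max_{n\le N}R_n\ge\ell y-\sqrt{\log N}=\{1+o(1)\}\frac{\log N}{\theta}.
\]
Events whose probabilities tend to one occur infinitely often almost surely. Hence $\limsup R_N/\log N\ge1/\theta$ almost surely, and we let $\theta\downarrow\theta_*$.

For part (iii), suppose first that an exponential moment is finite and $\lambda<0$. For small $\theta>0$, uniformly in $v\in\Sph$,
\[
 \E e^{\theta Y_1(v)}\le1+\theta\lambda+\theta^2\E(\|u\|^2e^{\theta\|u\|})\le1.
\]
So $\theta_*>0$, and part (i) applies.

Conversely, suppose that $R_N=O(\log N)$ almost surely. The i.i.d.\ variables $\|u_n\|1\{\xi_n\le a\}$ are at most $R_n+R_{n-1}$. By Kolmogorov's zero--one law, there is a constant $c>0$ such that they are eventually below $c\log n$ almost surely. The second Borel--Cantelli lemma gives $\sum_n\Prob(\|u\|>c\log n)<\infty$, that is, $\E e^{\|u\|/c}<\infty$.

If $\lambda\ge0$, then $\Prob(v_*^\top u>0)>0$. Because $0<a<1$, the variable $Y_1(v_*)$ is then nonconstant, and it has nonnegative mean and finite variance. The central limit theorem and \eqref{eq:lower} give $\liminf\Prob(R_N>\sqrt N)>0$, a contradiction. Hence $b/a>\rho_*$.
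\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}

\begin{proof}
Here $\lambda\ge0$. By \eqref{eq:lower} and the ergodic theorem, every selection has $\liminf v_*^\top D_N/N\ge\lambda$ almost surely. For CAE, Lemma~\ref{lem:path} gives $\limsup R_N/N\le\lambda$. Consequently,
\[
 \|D_N/N-\lambda v_*\|^2=(R_N/N)^2-2\lambda v_*^\top D_N/N+\lambda^2\longrightarrow0,
\]
which proves part (i). This argument is unaffected by an almost surely finite run-in period.

Under the additional assumptions, $\sigma^2>0$ because $Y_1(v_*)$ is nonconstant, as shown at the end of the preceding proof. If $\lambda=0$, then $g\le0$ on $H$, and \eqref{eq:square} with $T=0$ gives
\[
 \E R_n^2-\E R_{n-1}^2\le2\E g(D_{n-1})+\E\|u\|^2\le\E\|u\|^2.
\]
The lower bound in part (ii) follows from \eqref{eq:lower} and the central limit theorem for $S_N(v_*)$.

For part (iii), let $\lambda>0$ and $n\ge1$. On the event $\{S_n(v_*)\ge\lambda n/2\}$ we have $R_n\ge\lambda n/2$. There, by \eqref{eq:radial}, the conditional mean of $R_{n+1}-R_n$ given the past is at most $\lambda+\E\|u\|^2/(\lambda n)$. On the complement, the conditional mean is at most $\E\|u\|$. By Chebyshev's inequality, the complement has probability at most $4\sigma^2/(\lambda^2n)$. Summing over $n$, we obtain
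\[
 \E\{R_N-S_N(v_*)\}\le\E\|u\|+\Bigl(\frac{\E\|u\|^2}{\lambda}+\frac{4\sigma^2\E\|u\|}{\lambda^2}\Bigr)\sum_{n=1}^{N-1}\frac1n=O(\log N).
\]
By \eqref{eq:lower}, $S_N(v_*)\le\mathrm{OPT}_N\le R_N$. This proves the comparison with $\mathrm{OPT}_N$. It also gives $R_N=S_N(v_*)+O_p(\log N)$, and the normal limit follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:speed} and Remark~\ref{rem:floor}}\label{app:speed}

\begin{proof}
Here $\lambda<0$. By monotonicity of $\psi$, for $\eta\in H$,
\[
 F(\eta)=-\E\psi(\eta^\top u-1,\xi_1)\ge-g(\eta)\ge|\lambda|\,\|\eta\|.
\]
Also, $F$ is continuous and $F(0)=b$. So the minimum is attained and is positive.

Part (i) follows from \eqref{eq:radial} and Lemma~\ref{lem:path}. For Remark~\ref{rem:floor}, fix $a\in(0,b)$ with $b/a>\rho_*$, and fix $r_0$ such that $\alpha(r)\le a$ for $r>r_0$. The function $\psi$ is nondecreasing in $a$. Hence the rule of that remark satisfies \eqref{eq:radial} for this $a$ whenever $R_{n-1}>r_0$, and the lemma applies.

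For part (ii), \eqref{eq:square} gives
\begin{equation}\label{eq:penalty}
 \E(R_n^2-R_{n-1}^2-TZ_n\mid D_{n-1}=d)\le-TF(2d/T)+\E\|u\|^2\le-c,
\end{equation}
where $c=T\zeta-\E\|u\|^2>0$. Summing yields $T\,\E m_N\ge cN$, which is the stated bound.

Let $p(d)=\Prob(Z_n=1\mid D_{n-1}=d)$. The left side of \eqref{eq:penalty} is at least $-(\|d\|^2+T)p(d)$, so $p(d)\ge c/(\|d\|^2+T)$. For large $\|d\|$, \eqref{eq:radial} shows that $R_n-R_{n-1}$ has conditional mean at most $\lambda/2$. Since $|R_n-R_{n-1}|\le Z_n\|u_n\|$, the Cauchy--Schwarz inequality then gives $p(d)\ge\lambda^2/(4\E\|u\|^2)$. Thus $\inf_{d\in H}p(d)>0$. The strong law for bounded martingale differences gives $\liminf m_N/N>0$ almost surely. With part (i), this proves the rate for the enrolled mean.

For part (iii), let $Z_n^*=1\{\xi_n\le b\}$ if $\eta_*^\top u_n<1$, and $Z_n^*=1\{\xi_n\le a\}$ otherwise. For any selection,
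\[
 e_n:=(Z_n^*-Z_n)(1-\eta_*^\top u_n)=|Z_n^*-Z_n|\,|1-\eta_*^\top u_n|,
\]
and
\[
 0\le\sum_{n\le N}\E e_n=N\zeta-\E m_N+\E(\eta_*^\top D_N).
\]
By \eqref{eq:ui}, $\limsup\E m_N/N\le\zeta$.

Suppose that equality holds under the additional conditions. Then $\liminf N^{-1}\sum_{n\le N}\E e_n=0$, so $\inf_n\sum_{i=1}^\ell\E e_{n+i}=0$ for every $\ell$. For each $\epsilon>0$,
\[
 \Prob(Z_n\ne Z_n^*)\le\Prob(|1-\eta_*^\top u|\le\epsilon)+\E e_n/\epsilon ,
\]
and the first term vanishes as $\epsilon\to0$. Hence $\inf_n\Prob(Z_{n+i}\ne Z^*_{n+i}\text{ for some }1\le i\le\ell)=0$. Comparing with $D_{n+\ell}-D_n$, we obtain
\[
 \sup_\ell\Prob\Bigl(\Bigl\|\sum_{i\le\ell}Z_i^*u_i\Bigr\|>2L\Bigr)\le2\sup_n\Prob(R_n>L).
\]
So the random walk with i.i.d.\ steps $Z_i^*u_i$ is bounded in probability. By \eqref{eq:kr}, each coordinate of its steps is constant, and the constant must be zero.

This is impossible. If $\eta_*=0$, then $Z_1^*u_1=u_11\{\xi_1\le b\}$, which is not almost surely zero. If $\eta_*\ne0$, then $g(\eta_*)<0$, and so $\Prob(Z_1^*u_1\ne0)\ge b\,\Prob(\eta_*^\top u<0)>0$.
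\end{proof}

\subsection{Proof of Corollary~\ref{cor:strata}}

\begin{proof}
By affine independence, as $v$ ranges over $H$, the vector with entries $c_j=v^\top(t_j-\mu_{EC})$ ranges over all solutions of $\sum_jp_j^*c_j=0$. With $r_j=\pi_j/p_j^*$, the ratio in \eqref{eq:rho} is
\[
 \frac{\sum_jr_jp_j^*(c_j)_+}{\sum_jr_jp_j^*(c_j)_-},
 \qquad\text{where}\qquad
 \sum_jp_j^*(c_j)_+=\sum_jp_j^*(c_j)_- .
\]
It is at most $\max_jr_j/\min_jr_j$, with equality for a vector supported on two extreme strata.

If $b/a\ge\rho_*$, then Lemma~\ref{lem:path} gives $D_N/N\to0$ almost surely. Hence $\bar x^{(N)}_{SAT}\to\mu_{EC}$, and by affine independence the enrolled proportions converge to $p^*$.

If $b/a<\rho_*$, then $D_N/N\to\lambda v_*\ne0$ almost surely. Let $n_j$ be the number enrolled from stratum $j$ among the first $N$ candidates. We have
\[
 D_N=\sum_j(n_j-m_Np_j^*)t_j,\qquad \sum_j(n_j-m_Np_j^*)=0.
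\]
By affine independence, each $(n_j-m_Np_j^*)/N$ converges to a constant, and these constants are not all zero.

Since $g(v_*)>0$, some stratum $i$ has $v_*^\top(t_i-\mu_{EC})>0$. Eventually every candidate from that stratum has $\delta_n>0$, so $n_i/N\to a\pi_i$. It follows that $m_N/N$ converges to a constant, and then so does every $n_j/N$. By \eqref{eq:selection}, $\lim n_j/N\ge a\pi_j$. Thus $n_j/m_N\to q_j>0$, and $q\ne p^*$.
\end{proof}

\end{document}
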